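# Coloring graph neural networks with few colors: a sharp trade-off between palette and depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many node colors a Message Passing Neural Network (MPNN) of fixed depth needs to be universal in expectation. The CLIP network of Dasoulas, Dos Santos, Scaman and Virmaux uses up to $n$ colors and $n!$ colorings on graphs with $n$ nodes. We prove that with $T\ge2$ local iterations, $n^{1/(2T)+o(1)}$ independent random colors suffice to approximate every continuous function on graphs with real node attributes, and that the exponent $1/(2T)$ is optimal. The same palette makes CLIP's maximum over colorings universal with $2T+1$ iterations. With a single iteration the expectation needs $\Theta(n)$ colors, while a maximum preceded by one perceptron needs only $O(n^{3/4}\log^2 n)$. The proofs rest on *isolation*, a property of colorings that is much weaker than giving every node its own identifier.

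## 1 Introduction

MPNNs distinguish no more graphs than the Weisfeiler-Lehman test (Xu et al., 2019; Morris et al., 2019), so they are not universal approximators. A simple remedy is to color the nodes and pool the outputs over many colorings. Dasoulas et al. (2019, Theorems 3 and 4) state that their Colored Local Iterative Procedure (CLIP) is universal with one local iteration, both as a maximum over all colorings and in expectation over a random one. Their argument identifies every node by its attribute and color, which takes $n$ colors in the worst case.

In this paper, we show that identifiers are not needed, and we measure how quickly depth replaces colors. Our contributions are: 1) a combinatorial criterion for universality, called isolation; 2) universality with $n^{1/(2T)+o(1)}$ colors for every fixed $T\ge2$, which lowers the number of colorings from $n!$ to $(n!)^{1/(2T)+o(1)}$; 3) a matching lower bound for the expectation; 4) a universal network with one iteration and $O(n^{3/4}\log^2n)$ colors. We also correct a continuity problem in the original coloring rule.

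Section 2 reviews related works. Section 3 defines the networks and reduces universality to isolation. Section 4 gives the negative results, and Section 5 the universality theorems. Complete proofs are in the appendices.

## 2 Related works

Universal extensions of MPNNs by node labels fall into two groups.

1) *Identifier methods* attach a permutation or random features to the nodes (Murphy et al., 2019; Dasoulas et al., 2019; Loukas, 2020; Puny et al., 2020; Abboud et al., 2021). The most general result of this kind that we know is due to Gonon et al. (2026). These theorems need labels that are distinct, at least with high probability, and hence at least $n$ label values in the worst case.

2) *Individualization methods* compute labels from the input graph, typically by color refinement (Franks et al., 2021; Pellizzoni et al., 2024). They save labels on many graphs but, to our knowledge, give no sublinear worst-case palette at fixed depth.

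The model closest to ours is that of Nerem et al. (2026), who study the expected output of an MPNN with $q$ random colors. They prove that uniformly Lipschitz networks are not universal across all graph sizes at once, and that some pairs of graphs take $\exp(\Omega(n/q^{10}))$ samples to distinguish. We determine the palette that this model needs on graphs of a given size.

Several of our tools are borrowed. Recovering edges from unique local signatures underlies harmonious colorings (McDiarmid and Luo, 1991) and shotgun assembly (Mossel and Ross, 2019; Johnston et al., 2022). Complementing the dense blocks of a partition is standard in isomorphism testing (Goldberg, 1983; Kiefer et al., 2015). We also use a triangularity argument in the style of Lovász (1967), the halving argument for witness sets (see Kushilevitz et al., 1996), and the antisymmetrization behind trace identities (Procesi, 1976).

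## 3 Universal representations via isolation

This section reduces universality to a property of finite families of graphs.

### 3.1 Notations and basic assumptions

Graphs are simple and undirected. A node $x$ has an attribute $v_x\in\mathbb R^m$ and a neighborhood $N(x)$, and isomorphisms preserve attributes. We fix $n\ge2$ and write $\mathbf{Graph}_m$ for the space of isomorphism classes of graphs with at most $n$ nodes, with the quotient topology. A class of functions is a *universal representation* if its $d$-dimensional members are uniformly dense in $\mathcal C(K,\mathbb R^d)$ for every $d$ and every compact $K\subset\mathbf{Graph}_m$. Multi-layer perceptrons (MLPs) have a continuous non-polynomial activation, so they approximate every continuous function on a compact subset of Euclidean space (Pinkus, 1999).

A *$q$-coloring* is any map $c$ from the nodes to $\{1,\dots,q\}$. The *views* of a node in a colored graph are
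$$\kappa_0(x)=(v_x,c_x),\qquad \kappa_{t+1}(x)=\big(\kappa_t(x),\{\!\{\kappa_t(y):y\in N(x)\}\!\}\big).$$
The *histogram* of $(G,c)$ at depth $T$ is the multiset of all $\kappa_T(x)$.

### 3.2 Colored message passing

We use the layers of CLIP. The state $h_{x,0}$ is $v_x$ concatenated with the one-hot encoding of $c_x$, and
$$h_{x,t+1}=\psi^{(t)}\Big(h_{x,t},\sum_{y\in N(x)}\varphi^{(t)}(h_{y,t})\Big),\qquad S(G,c)=\sum_x h_{x,T},$$
where $\psi^{(t)}$ and $\varphi^{(t)}$ are MLPs. We consider three readouts:
$$\mathbb E_c\,\psi\big(S(G,c)\big),\tag{1}$$
$$\psi\big(\max_c S(G,c)\big),\tag{2}$$
$$\psi\big(\max_c\rho(S(G,c))\big).\tag{3}$$
Here $c$ ranges over all $q$-colorings, the expectation is uniform, maxima are coefficient-wise, and $\psi,\rho$ are MLPs. Readout (1) is that of $1$-CLIP in expectation, and (2) is that of $\infty$-CLIP. Readout (3) adds one MLP before the maximum. All three are continuous and permutation invariant.

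### 3.3 From isolation to universality

A *family* is a nonempty finite set $\mathcal S$ of attributed graphs on a common node set $V$ with $|V|\le n$.

**Definition 1 (Isolation).** Given a coloring $c$ of $V$, a graph $H$ *matches* $G$ at depth $T$ if every node has the same view $\kappa_T$ in $(G,c)$ and in $(H,c)$. The coloring *isolates* $G\in\mathcal S$ at depth $T$ if every $H\in\mathcal S$ that matches $G$ is isomorphic to $G$.

We only ask that *some* member of each family can be isolated. This freedom matters. A union of many triangles, colored with few colors, is always matched by a graph in which two equally colored triangles have merged into a hexagon. In such a case we isolate the merged graph instead.

**Theorem 1.** *Fix $q$ and $T\ge1$.*

*(i) If every family has a member isolated at depth $T$ by a $q$-coloring, then readout (1) is universal.*

*(ii) If this holds for every family of at most $2\cdot n!$ graphs, then readout (3) is universal.*

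Removing isolated graphs one at a time shows that the histogram distributions of non-isomorphic graphs are linearly independent. A partition of unity then handles real attributes (see Appendix A).

## 4 Limitations of coloring schemes

We give two obstructions to universality, both proved in Appendix B.

### 4.1 Colors that depend on ties

CLIP only uses colors to separate nodes with exactly equal attributes. This rule is discontinuous.

**Proposition 1.** *Suppose that all nodes receive the same fixed color whenever their attributes are pairwise distinct. Then, for $n\ge6$, none of the three readouts is universal, at any depth.*

The theorems of Dasoulas et al. (2019) therefore need a small repair, such as giving distinct colors to all nodes regardless of their attributes. Our colorings ignore the attributes for this reason.

### 4.2 Palettes that are too small

**Theorem 2.** *Suppose that readout (1) is universal with $q$ colors and $T$ iterations. If $T\ge2$, then $q\ge\lfloor n/(2T)\rfloor^{1/(2T)}$. If $T=1$ and $n$ is large enough, then $q>n/10$.*

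Below the first bound, no network approximates the parity of the number of connected components better than a constant does, even on unions of cycles.

## 5 Extending MPNNs using a small palette

We now show that the exponents in Theorem 2 are attained.

### 5.1 Colors to isolate graphs

**Proposition 2.** *Let $T\ge2$ and $\varepsilon>0$. Every family has a member $G$ that is isolated at depth $T$ by a coloring $c$ with $O_{T,\varepsilon}(n^{1/(2T)+\varepsilon})$ colors. Moreover, nodes of $(G,c)$ with equal $\kappa_{2T}$ have equal $\kappa_{2T+1}$.*

The proof is in Appendix C. A first coloring with $O(n^\varepsilon)$ colors confines all ambiguity to a graph of bounded degree. An edge of that graph whose two ends together see at least $2T$ nodes can be given a unique signature, because $q^{2T}$ exceeds the number of edges. The other edges may remain ambiguous. We choose $G$ to maximize a potential that would strictly increase if rewiring them changed the isomorphism class.

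**Proposition 3.** *Every family of at most $2\cdot n!$ graphs has a member that is isolated at depth $1$ by a coloring with $O(n^{3/4}\log^2n)$ colors.*

Here the size of the family is essential: some member is determined by $O(n\log n)$ entries of its adjacency matrix, and the coloring only has to certify those entries (see Appendix D).

### 5.2 Universal representation theorems

**Theorem 3.** *For every $T\ge2$ and $\varepsilon>0$ there is a constant $C$ such that, for all $m$, $n$ and*
$$q\ge C\,n^{1/(2T)+\varepsilon},$$
*the following are universal representations of $\mathbf{Graph}_m$:*

*(i) readouts (1) and (3) with $T$ local iterations;*

*(ii) readout (2) with $2T+1$ local iterations.*

Part (i) combines Theorem 1 and Proposition 2. Readout (2) only sees the convex hull of the histograms, so part (ii) needs a further argument (see Appendix E).

**Corollary 1.** *The least number of colors for which readout (1) is universal is $\Theta(n)$ for $T=1$, and $n^{1/(2T)+o(1)}$ for every fixed $T\ge2$.*

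A second iteration thus lowers the palette from order $n$ to $n^{1/4+o(1)}$. With one iteration, a maximum needs polynomially fewer colors than the expectation.

**Theorem 4.** *There is an absolute constant $C$ such that readout (3), with one local iteration and $q\ge Cn^{3/4}\log^2n$ colors, is a universal representation of $\mathbf{Graph}_m$.*

**Remark 1.** We prove optimality only for readout (1). We do not know whether Theorem 4 holds for readout (2).

### 5.3 Computational complexity

One coloring costs $T$ rounds of message passing and, in Theorem 3, $(\frac1{2T}+\varepsilon)\log_2n+O(1)$ random bits per node. Exact pooling runs over $q^n$ colorings. This is $(n!)^{1/(2T)+\varepsilon+o(1)}$ in Theorem 3 and $(n!)^{3/4+o(1)}$ in Theorem 4, against $n!$ for CLIP in the worst case.

As for CLIP, the sizes of the MLPs are not bounded. The smaller palette also has a cost. With identifiers a single sample is already accurate, whereas our guarantee for readout (1) concerns the expectation only. For small palettes this is unavoidable, by the sampling bound of Nerem et al. (2026).

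## 6 Conclusion

We showed that universality at fixed depth does not require node identifiers. For the expectation over random colors, the optimal exponent of the palette is $1$ with one iteration and $1/(2T)$ with $T\ge2$ iterations. It remains open whether the factor $n^{o(1)}$ can be removed, and how many colors the two maximum readouts need at fixed depth.

## References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR, 2021.
- G. Dasoulas, L. Dos Santos, K. Scaman, A. Virmaux. Coloring graph neural networks for node disambiguation. arXiv:1912.06058, 2019.
- P. Erdős, L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. *Infinite and Finite Sets*, 1975.
- B. Franks, M. Anders, M. Kloft, P. Schweitzer. A systematic approach to random data augmentation on graph neural networks. arXiv:2112.04314, 2021.
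- M. Goldberg. A nonfactorial algorithm for testing isomorphism of two graphs. *Discrete Appl. Math.*, 1983.
- L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
- T. Johnston, G. Kronenberg, A. Roberts, A. Scott. Shotgun assembly of random graphs. arXiv:2211.14218, 2022.
- S. Kiefer, P. Schweitzer, E. Selman. Graphs identified by logics with counting. MFCS, 2015.
- E. Kushilevitz, N. Linial, Y. Rabinovich, M. Saks. Witness sets for families of binary vectors. *J. Combin. Theory A*, 1996.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- L. Lovász. Operations with structures. *Acta Math. Acad. Sci. Hungar.*, 1967.
- C. McDiarmid, X. Luo. Upper bounds for harmonious colorings. *J. Graph Theory*, 1991.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
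- E. Mossel, N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Netw. Sci. Eng.*, 2019.
- R. Murphy, B. Srinivasan, V. Rao, B. Ribeiro. Relational pooling for graph representations. ICML, 2019.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- P. Pellizzoni, T. Schulz, D. Chen, K. Borgwardt. On the expressivity and sample complexity of node-individualized graph neural networks. NeurIPS, 2024.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
- C. Procesi. The invariant theory of $n\times n$ matrices. *Adv. Math.*, 1976.
- O. Puny, H. Ben-Hamu, Y. Lipman. Global attention improves graph networks generalization. Preprint, 2020.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

## A Proof that isolation implies universality

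We use the Stone-Weierstrass theorem in the following form. On a compact Hausdorff space, the closure of a unital algebra of continuous real functions contains every continuous function that takes equal values on all pairs of points the algebra does not separate. In particular, a class of continuous representations that is stable by concatenation and separates points becomes universal when composed with an MLP (Dasoulas et al., 2019, Corollary 1).

The next lemma is standard (Xu et al., 2019; Azizian and Lelarge, 2021).

**Lemma 1.** *(i) On a finite set of colored graphs, $S$ can approximate $\sum_xf(\kappa_T(x))$ arbitrarily well, for any real function $f$ of views.*

*(ii) On a compact set of colored graphs, every continuous function that depends only on the histogram is a uniform limit of networks $\psi\circ S$.*

*Proof.* (i) Suppose that $h_{x,t}$ encodes $\kappa_t(x)$ injectively. Choose a continuous $\varphi^{(t)}$ that sends its finitely many values to distinct unit vectors. The input of $\psi^{(t)}$ then encodes $\kappa_{t+1}(x)$ injectively, and a continuous $\psi^{(t)}$ can send these inputs to any prescribed values. Finally, approximate all these maps by MLPs.

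(ii) Networks can be concatenated, so the functions $g\circ S$ with $g$ continuous form a unital algebra. By (i), it separates any two colored graphs with different histograms. Apply Stone-Weierstrass and approximate $g$ by an MLP. ∎

*Proof of Theorem 1.* Suppose that $\mathcal S$ is closed under relabeling and that $c$ isolates $G$. If some $(H,c')$ with $H\in\mathcal S$ has the histogram of $(G,c)$, then a relabeling of $H$ matches $G$, so $H\cong G$.

(ii) Apply this observation to the relabelings of two non-isomorphic graphs of the same size. One of the two has a histogram that the other never attains. This is also true for graphs of different sizes. By Lemma 1(ii), $\rho\circ S$ can approximate the indicator of that histogram on all colorings of both graphs. The representations $\max_c\rho(S(G,c))$ therefore separate points. They are also continuous and stable by concatenation, so readout (3) is universal.

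(i) By concatenation it suffices to treat a real target $f\in\mathcal C(K,\mathbb R)$. Fix $\eta>0$. Let $\beta(G)$ be the multiset of attributes of $G$. The map $\beta$ is continuous, takes values in a metric space, and has finite fibers.

Fix a fiber $\beta^{-1}(\beta_0)\subset K$. Enumerate it as $G_1,\dots,G_N$, choosing $G_j$ to be isolated among the relabelings of the graphs not yet listed. Let $\tau_j$ be the histogram that isolates it. The probability that a random coloring of $G_i$ has histogram $\tau_j$ is positive for $i=j$ and zero for $i>j$. This matrix is invertible, so some function of the histogram has expectation $f(G_i)$ on each $G_i$. By Lemma 1(ii), some network $g=\psi\circ S$ satisfies
$$|\mathbb E_c\,g(G,c)-f(G)|<\eta$$
on the fiber. The subset of $K$ where this inequality fails is compact, and its image under $\beta$ misses $\beta_0$. Hence the inequality holds whenever $\beta(G)$ lies in some open neighborhood of $\beta_0$.

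Cover $\beta(K)$ by finitely many such neighborhoods, with networks $g_j$ and a subordinate partition of unity $\chi_j$. The function $\sum_j\chi_j(\beta(G))\,g_j(G,c)$ is continuous, depends only on the histogram, and has expectation within $\eta$ of $f$ on $K$. Lemma 1(ii), applied to all colorings of the graphs in $K$, concludes the proof. ∎

## B Proofs of the limitations

*Proof of Proposition 1.* Take a hexagon and a union of two triangles, and give node $i$ of each the attribute $(ti,0,\dots,0)$, for $t\in[0,1]$. These graphs form a compact set on which the indicator of connectivity is continuous. For $t>0$ all nodes have the same color. As $t\to0$, the outputs on the two graphs tend to a common limit, since both graphs are $2$-regular. The uniform error is therefore at least $1/2$. ∎

*Proof of Theorem 2.* All attributes are zero in this proof.

Let $T\ge2$ and $r=q^{2T}+1$, and suppose that $2Tr\le n$. Take $r$ disjoint paths of $2T$ nodes each. For a permutation $\pi$ of $\{1,\dots,r\}$, form $G_\pi$ by joining the last node of path $i$ to the first node of path $\pi(i)$.

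Fix a coloring. Let *window $i$* be the sequence of colors on the last $T$ nodes of path $i$ and the first $T$ nodes of path $\pi(i)$. Two windows must coincide. Let $i<j$ be the lexicographically first such pair, and exchange $\pi(i)$ and $\pi(j)$. No window changes, so this operation is a sign-reversing involution. Every node still sees the same colors up to distance $T$ in both directions, so the histogram is unchanged. Averaging over colorings, every network $g$ with readout (1) satisfies
$$\sum_\pi\operatorname{sgn}(\pi)\,g(G_\pi)=0.$$
Let $f(G)=\pm1$ according to whether $G$ has an even or odd number of components. Then $f(G_\pi)=(-1)^r\operatorname{sgn}(\pi)$, so the same sum for $f$ is $\pm r!$. Hence $|f-g|\ge1$ on some $G_\pi$. Universality thus forces $q^{2T}\ge\lfloor n/(2T)\rfloor$.

For $T=1$, there are at most $\big(q\binom{n+q}{q}\big)^n$ histograms on $n$ nodes, and readout (1) is a linear combination of their probabilities. There are at least $2^{n(n-1)/2}/n^n$ isomorphism classes. Comparing dimensions gives $q\binom{n+q}q\ge2^{(n-1)/2}/n$. For $q\le n/10$ we have $\binom{n+q}{q}\le(11e)^{n/10}<2^{0.491n}$, which contradicts this for large $n$. ∎

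## C Isolation with two or more iterations

We prove Proposition 2 with $2\varepsilon$ in place of $\varepsilon$. *Bounded* means bounded in terms of $T$ and $\varepsilon$.

**Lemma 2.** *Let $N,N'\subset V$ with $|N\triangle N'|\ge2k$. A uniform $q$-coloring takes the same multiset of values on $N$ and on $N'$ with probability at most $(k/q)^k$.*

*Proof.* By symmetry we may pick $k$ nodes in $N\setminus N'$. Given all other colors, the event prescribes their multiset of colors. This has probability at most $k!/q^k$. ∎

### C.1 Reduction to bounded degree

Fix any $G_0\in\mathcal S$, and let $k=\lceil2/\varepsilon\rceil$ and $s=2k$. By Lemma 2 and a union bound, there is a coloring $a$ with $k\lceil n^\varepsilon\rceil$ colors such that nodes of $(G_0,a)$ with equal $\kappa_1$ satisfy $|N(x)\triangle N(x')|<s$.

Call a $\kappa_1$-class of $(G_0,a)$ a *cell* if it has at least $10s$ nodes. Nodes in cells are *free*, and the others are *pinned*. Let $c_0=(a,a')$, where $a'$ is $0$ on free nodes and numbers the nodes of each other class from $1$. Let $\mathcal S_1$ be the set of members of $\mathcal S$ that match $G_0$ at depth $2$ under $c_0$.

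Under $c_0$, the view $\kappa_1$ identifies each pinned node and determines the cell of each free node. Hence, in all members of $\mathcal S_1$, a node $x$ has the same attribute, the same set $\alpha(x)$ of pinned neighbors, and the same number of neighbors in each cell.

For cells $X,Y$, possibly equal, let $\sigma(X,Y)\in\{0,1\}$ be the nearest integer to the fraction of pairs of $X\times Y$ that are adjacent in $G_0$. For $G\in\mathcal S_1$, let $F_G$ be the graph on the free nodes that joins distinct $x\in X$ and $y\in Y$ when their adjacency in $G$ differs from $\sigma(X,Y)$.

**Lemma 3.** *The degree of a node in $F_G$ is at most $2s$ and does not depend on $G\in\mathcal S_1$.*

*Proof.* The degree is determined by the numbers of neighbors in the cells, so we may work in $G_0$. Fix a cell $X$ and let $\delta_y=|N(y)\cap X|/|X|$. Averaging $|N(x)\triangle N(x')|$ over $X^2$ gives
$$\sum_y\min(\delta_y,1-\delta_y)\le\sum_y2\delta_y(1-\delta_y)\le s.$$
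Each cell $Y$ thus contains a node with $\min(\delta_y,1-\delta_y)\le1/10$. Moreover, $\delta_y$ varies by at most $s/|X|\le1/10$ on $Y$. So $\delta_y$ is within $1/5$ of $\sigma(X,Y)$ throughout $Y$.

For $x\in X$, count the free nodes $y$, including $x$ itself, whose adjacency to $x$ differs from $\sigma$. By the displayed inequality, this count has average at most $s$ on $X$. It varies by at most $s$ on $X$, so it never exceeds $2s$. ∎

The *identity* of a free node $x$ is the triple formed by $v_x$, its cell and $\alpha(x)$. Under any coloring that refines $c_0$, the view $\kappa_1(x)$ determines the first two entries and $\kappa_2(x)$ determines all three. An identity-preserving isomorphism $F_G\to F_H$ extends to an isomorphism $G\to H$ that fixes the pinned nodes.

Fix a representative $x^*$ of each cell. For $x$ in that cell, let $\omega(x)=\mathbf 1_{\alpha(x)}-\mathbf 1_{\alpha(x^*)}$. Its support $\Omega(x)$ has at most $s$ nodes and, together with the cell, determines $\alpha(x)$.

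### C.2 Choice of the graph and of the coloring

Let $R=6T+1$. Let $\Phi(G)$ be the sum of the sizes of the balls of radius $R$ around the nodes of $F_G$. Let $\Psi(G)$ be the sum of $|\Omega(x)\triangle\Omega(y)|$ over all unordered pairs of nodes in a common component of $F_G$. **Choose $G\in\mathcal S_1$ to maximize $(\Phi,\Psi)$ lexicographically.**

*Labels.* Greedily give the free nodes *labels* $\lambda(x)$ from a bounded set, so that distinct nodes within distance $2R$ in $F_G$ have distinct labels. Let $\theta(x)$ be the view of depth $R$ of $x$ in $(F_G,\lambda)$, ignoring attributes. It takes boundedly many values and determines $\lambda(x)$.

*Arcs.* An *arc* $e=(x,y)$ is an oriented edge of $F_G$. Its *layer* $L_j(e)$ is the set of nodes at distance exactly $j$ from $\{x,y\}$ in $F_G$. Let $B(e)=L_0(e)\cup\dots\cup L_{T-1}(e)$. The arc, and its edge, are *thick* if $|B(e)|\ge2T$.

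*Hashes.* Take a prime $p$ between $(2sn)^{1/(2T)+\varepsilon}$ and twice that number. There are at most $2sn\le p^{2T-\delta}$ arcs, where $\delta>0$ depends only on $T$ and $\varepsilon$. Attach to each arc a tuple $Z(e)$ of vectors in $\mathbb F_p^V$, with two slots per label. For $u\in B(e)$, the first slot of $\lambda(u)$ holds $\mathbf 1_u$. The second holds $\omega(u)$ if $u\notin L_{T-1}(e)$. All other slots hold $0$. The number $r$ of slots is bounded. Given $b\in\mathbb F_p^V$, the *hash* of $e$ is $(\langle z,b\rangle)_{z\in Z(e)}\in\mathbb F_p^r$.

Let $d=\lfloor r/\delta\rfloor+1$. For uniform $b$, consider the event that some $d$ arcs share a hash while their vectors span dimension at least $2Td$. Its probability is at most
$$p^{(2T-\delta)d}\cdot p^r\cdot p^{-2Td}<1.$$
Fix $b$ outside this event. For each hash value, take a maximal sequence of arcs with that hash, each raising the dimension of the span by at least $2T$. It has fewer than $d$ terms, so the union $W$ of the supports of its vectors has at most $drs$ nodes. By maximality, every arc $e$ with that hash satisfies
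$$\operatorname{rank}\{z|_{V\setminus W}:z\in Z(e)\}<2T.\tag{4}$$

*Tags.* The *tag* of $e$ records, for each slot, the entries of its vector on $W$ (in a fixed order of $W$) and whether the vector vanishes outside $W$. Entries lie in $\{0,\pm1\}$, so there are boundedly many tags.

*The coloring.* The color $c_x$ consists of $c_0(x)$ and $b_x$. If $x$ is free, it also contains $\theta(x)$ and the tags of the arcs $(x,y)$, indexed by $\lambda(y)$. This uses $O(n^{1/(2T)+2\varepsilon})$ colors.

From now on, let $H\in\mathcal S$ match $G$ at depth $T$ under $c$. Then $H\in\mathcal S_1$, and we must show that $H\cong G$. Views are taken in $(G,c)$. Up to depth $T$ they are also the views in $(H,c)$.

### C.3 Copies of walks and similar arcs

**Lemma 4.** *(i) The $F_G$-neighbors and the $F_H$-neighbors of a free node have the same multiset of views $\kappa_{T-1}$.*

*(ii) Let $x,x'$ be free nodes with equal $\kappa_t$. A walk of length $j\le t$ from $x$ in $F_G$ has a unique copy from $x'$ in $F_G$, meaning a walk with the same sequence of labels. The ends of the two walks have equal $\kappa_{t-j}$. If $t\le T$, the same holds with the copy taken in $F_H$.*

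*Proof.* (i) A node has equally many neighbors in $G$ and in $H$ within each $\kappa_{T-1}$-class. Since $T\ge2$, a class of free nodes lies in one cell. Within that class, the $F$-neighbors of the node are either exactly its neighbors, or exactly its non-neighbors other than itself.

(ii) Let $t\ge1$, and let $X$ be the common cell of $x$ and $x'$. Write $[y]$ for a formal symbol of $\kappa_{t-1}(y)$, and $X_y$ for the cell of $y$. Then
$$\sum_{\text{free }y\in N(x)}[y]=\sum_{\text{free }y}\sigma(X,X_y)[y]-\sigma(X,X)[x]+\sum_{xy\in F_G}\pm[y].$$
The left side and the first two terms on the right are the same for $x$ and $x'$. The last sum has no cancellation, because its nodes have distinct labels. So the $F_G$-neighbors of $x$ and of $x'$ have the same set of views $\kappa_{t-1}$. Iterate, using (i) at each step for copies in $F_H$. Copies are unique because the neighbors of a node have distinct labels in both graphs. ∎

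Arcs $(x,y)$ and $(x',y')$ are *similar* if $\kappa_{T-1}(x)=\kappa_{T-1}(x')$ and $\kappa_{T-1}(y)=\kappa_{T-1}(y')$. By Lemma 4(ii), applied in both directions, their layers $L_j$ with $j\le T-1$ carry the same labels, and nodes of $L_j$ with the same label have equal $\kappa_{T-1-j}$. Now $\kappa_0(u)$ determines $b_u$, and $\kappa_1(u)$ determines $\langle\omega(u),b\rangle$. Similar arcs therefore have the same hash and the same set $W$. They also have the same tag, since tags are part of the colors.

**Lemma 5.** *(i) If $e$ is similar to another arc, then*
$$|B(e)|+\operatorname{rank}\{\omega(u)|_{V\setminus W}:u\in L_{T-2}(e)\}<2T.$$

*(ii) For an arc $e=(x,y)$, the $F_H$-neighbor of $x$ with label $\lambda(y)$ is the head of an arc similar to $e$. In particular, thick edges belong to $F_H$.*

*Proof.* (i) Let $e'\ne e$ be similar to $e$. If some $u\in B(e)$ lay in $W$, equality of the tags would give $u\in B(e')$. The two tails would then be within distance $2T$, and the labels would force $e=e'$. So $B(e)$ avoids $W$. The vectors $\omega(u)$ are supported on pinned nodes, hence outside $B(e)$, and (4) gives the claim.

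(ii) Call this neighbor $y'$. By Lemma 4(i), $\kappa_{T-1}(y')=\kappa_{T-1}(y)$. By the same lemma at $y'$, it has an $F_G$-neighbor $x'$ with $\kappa_{T-1}(x')=\kappa_{T-1}(x)$. If $e$ is thick, then (i) gives $(x',y')=e$. ∎

### C.4 An isomorphism from $F_G$ to $F_H$

Colors contain $\theta$. By Lemma 4(i) and induction on $j\le R$, each node therefore has the same view of depth $j$ in $(F_G,\lambda)$ and in $(F_H,\lambda)$. Its two balls of radius $R$ thus carry the same set of labels. These labels are distinct in $F_G$, so the ball in $F_H$ is at least as large. The choice of $G$ now forces $\Phi(H)=\Phi(G)$, and labels are distinct on every such ball of $F_H$ as well.

When labels are distinct on a ball of radius $R$, the view $\theta$ of its center determines the labeled subgraph induced by the ball of radius $R-1=6T$. So for each $x$ there is a label-preserving isomorphism $\gamma_x$, fixing $x$, between its balls of radius $6T$ in $F_G$ and in $F_H$.

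We glue these maps with the following definitions, which apply to both graphs.

- A component is *small* if its diameter is less than $6T$. Its *anchor* is its node of least eccentricity, with ties broken by label. The *territory* of this anchor is the whole component.
- In any other component, called *large*, a set is *pendant at $z$* if it is connected, has fewer than $2T$ nodes, and has $z$ as its only outside neighbor. The *anchors* are the nodes that lie in no pendant set. The *territory* of an anchor $z$ consists of $z$ and all sets pendant at $z$.

**Lemma 6.** *The territories partition the free nodes. Every edge of $F_G$ between two territories joins two anchors and is thick.*

*Proof.* Only large components need an argument. Let $P$ be pendant at $z$, and suppose that $z$ lies in a set $P'$ pendant at $z'$. If $z'\in P$, every node of the component outside $P$ reaches $z$ while avoiding $z'$, and so lies in $P'$. The component would then have fewer than $4T$ nodes, which is impossible. Hence $P\cup\{z\}$ is connected and avoids $z'$, so it lies in $P'$. Maximal pendant sets are therefore attached at anchors, and the territories cover the component.

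If sets $P,P'$ pendant at distinct anchors $z,z'$ met, then $P\cup\{z\}$ would again lie in $P'$, although $z$ is an anchor. So the territories are disjoint.

An edge with an end that is not an anchor stays in the territory of that end. If an edge is not thick, some layer $L_j$ with $1\le j\le T-1$ has at most one node, and it has exactly one because the component is large. The earlier layers then form a pendant set that contains both ends. ∎

Whether a node is an anchor, and its territory if so, can be read from its labeled ball of radius $6T$. Hence $F_G$ and $F_H$ have the same anchors. Define $\gamma=\gamma_z$ on the territory of each anchor $z$. This is a label-preserving bijection of the free nodes that fixes the anchors. By Lemmas 6 and 5(ii), it maps every edge of $F_G$ to an edge of $F_H$. The two graphs have equally many edges by Lemma 3, so $\gamma$ is an isomorphism.

### C.5 Preserving identities

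**Lemma 7.** *Let $z=u_0,\dots,u_\ell$ be a shortest path in $F_G$ from an anchor to a node of its territory, and let $e_i=(u_i,u_{i+1})$. Then $|L_j(e_i)|\ge2$ for all $j\le\min(\ell-i-1,T-1)$. In particular, $e_i$ is thick when $i\le\ell-T$.*

*Proof.* The case $j=0$ is clear. For $j\ge1$, the layer contains $w=u_{i+1+j}$.

In a large component, some node is at distance at least $3T$ from $z$, and a shortest path from $z$ to it avoids the sets pendant at $z$. Walk from $u_i$ back to $z$ and then along that path. This walk avoids $w$ and meets every layer up to $T-1$.

In a small component, suppose that $L_j(e_i)=\{w\}$, and let $y=u_{i+1}$. The path from $u_i$ back to $z$ avoids $w$, so $z$ lies in an earlier layer. Every node of the earlier layers is within distance $j<\ell$ of $y$. Any other node $u$ is reached from $z$ only through $w$, so
$$\operatorname{dist}(z,u)=i+1+j+\operatorname{dist}(w,u)>\operatorname{dist}(y,u).$$
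Thus $y$ has smaller eccentricity than $z$, a contradiction. ∎

Call a small component of $F_G$ *critical* if its anchor $z$ has an arc $(z,y)$ whose layers $L_0,\dots,L_{T-2}$ have two nodes each and cover the component. Among such arcs, the one with least $\lambda(y)$ is the *central arc*.

**Lemma 8.** *Outside critical components, $\gamma$ preserves identities.*

*Proof.* Take the path of Lemma 7, ending at $u=u_\ell$. Its image under $\gamma$ is its copy from $z$ in $F_H$. If $\ell\le T-2$, Lemma 4(ii) gives $\kappa_2(\gamma(u))=\kappa_2(u)$, as required.

Otherwise, let $e=(w,y)=e_{\ell-T+1}$. All earlier arcs of the path are thick, so $\gamma(w)=w$. By Lemma 5(ii), $y'=\gamma(y)$ is the head of an arc $e'$ similar to $e$. Let $u'$ be the end of the copy, from $y'$ in $F_G$, of the path from $y$ to $u$. This path has length $T-2$. Lemma 4(ii), applied to the pairs $(y,y')$ and $(y',y')$, gives
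$$\kappa_1(u)=\kappa_1(u'),\qquad\kappa_2(u')=\kappa_2(\gamma(u)).$$
So the identity of $u$ is preserved unless $\omega(u)\ne\omega(u')$.

In that case $e\ne e'$. Since their tags agree, $\omega(u)$ does not vanish outside $W$. Lemma 5(i) gives $|B(e)|\le2T-2$. By Lemma 7, the layers $L_0(e),\dots,L_{T-2}(e)$ then have exactly two nodes each, and $L_{T-1}(e)$ is empty. The component is therefore small, and
$$T-1\le\ell\le\operatorname{ecc}(z)\le\operatorname{ecc}(w)\le T-1.$$
Hence $w=z$, and the component is critical. ∎

It remains to treat the critical components, and here we use $\Psi$. Colors contain $\theta$, so an arc similar to a central arc is itself central, in a component with the same labeled shape. Consider a similarity class of central arcs $(z_i,y_i)$, $1\le i\le N$. They lie in distinct components $K_i$. By Lemma 5(ii), $\gamma(y_i)=y_{\pi(i)}$ for some permutation $\pi$.

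By similarity, equally labeled nodes of the $K_i$ have the same identity if they lie in a layer before $L_{T-2}$. In $L_{T-2}$ they have the same attribute and cell. So $K_i$ is described, up to identity-preserving isomorphism, by the pair $(\Omega_i,\Omega_i')$ of the sets $\Omega(u)$ of its two nodes in $L_{T-2}$, ordered by label.

Each $u\in K_i$ is within distance $T-2$ of $z_i$, or else of $y_i$, and its label decides which case holds. By Lemma 4(ii), $\gamma(u)$ has the identity of $u$ in the first case. In the second case it has the identity of the equally labeled node of $K_{\pi(i)}$. After reindexing, the components $\gamma(K_i)$ are thus described by the pairs $(\Omega_i,\Omega'_{\tau(i)})$, for some permutation $\tau$.

The tags show that $\Omega_i\cap W$ and $\Omega_i'\cap W$ do not depend on $i$. Neither does the emptiness of $\Omega_i\setminus W$ or of $\Omega_i'\setminus W$. There are two cases.

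- If $N=1$, or one of these two differences is empty, then $\Omega_i$ or $\Omega'_i$ is constant. The multiset of pairs is unchanged, and the class contributes $0$ to $\Psi(H)-\Psi(G)$.
- Otherwise, the rank in Lemma 5(i) is at most one. Two proportional nonzero vectors have the same support, so $\Omega_i\setminus W=\Omega_i'\setminus W$. Call this set $U_i$. Pairs of nodes that involve an earlier layer contribute equally to $\Psi(G)$ and $\Psi(H)$ when summed over the class. The class therefore contributes $\sum_i|U_i\triangle U_{\tau(i)}|\ge0$ to $\Psi(H)-\Psi(G)$. If this sum is zero, the multiset of pairs is unchanged.

The other components contribute $0$ by Lemma 8. Since $\Phi(H)=\Phi(G)$, the choice of $G$ gives $\Psi(H)\le\Psi(G)$, so every contribution is zero. The components of $F_G$ and $F_H$ can thus be paired by identity-preserving isomorphisms, and $H\cong G$.

### C.6 Stability of the views

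Let $x\ne x'$ have equal $\kappa_{2T}$. Both nodes are free. By Lemmas 4(ii) and 5(i), an end of a thick edge is the only node with its view $\kappa_T$. Suppose that $x$ were within distance $T$ of such a node. The copy from $x'$ of a shortest path to that node would end at the same node, and the labels would force $x=x'$. So no end of a thick edge is within distance $T$ of $x$.

By Lemma 7, $x$ is then within distance $T-1$ of the anchor $z$ of its territory, so $z$ lies on no thick edge. By Lemmas 6 and 7, the territory is a whole component and lies within distance $T-1$ of $z$. Its diameter is at most $2T-2$.

Since $\theta(x)=\theta(x')$, there is a label-preserving isomorphism from this component to the component of $x'$. The two components are distinct, because $\lambda(x)=\lambda(x')$. By Lemma 4(ii), the isomorphism preserves $\kappa_2$, and hence colors and identities. Exchanging the two components is therefore an automorphism of $(G,c)$, and $\kappa_{2T+1}(x)=\kappa_{2T+1}(x')$. This completes the proof of Proposition 2. ∎

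## D Isolation with one iteration

We prove Proposition 3. Let $\Lambda=\lceil n\log_2n\rceil+1$ and $D=\lceil\Lambda^{1/4}\rceil$, so that $|\mathcal S|\le2^\Lambda$ and $n\le\Lambda$. We will *mark* some nodes and give each of them a private color. Graphs that match at depth $1$ then agree on the neighborhood of every marked node.

**Step 1: few neighborhoods per node.** While some node has more than $2^D$ different neighborhoods across the current family, mark it and keep only the members that give it one chosen least frequent neighborhood. Each round divides the size of the family by more than $2^D$, so at most $\Lambda/D\le D^3$ nodes are marked. Call the resulting family $\mathcal S_1$.

**Step 2: sparse differences.** Fix $G_0\in\mathcal S_1$ and let $k=D+\lceil\log_2n\rceil+1=O(D)$. Let $F_G$ now denote the symmetric difference of the edge sets of $G$ and $G_0$. For a $2k$-coloring $a$, let $\mathcal S_2$ consist of the members of $\mathcal S_1$ that match $G_0$ at depth $1$ under $a$. By Lemma 2 and a union bound over at most $n2^D$ neighborhoods, we can choose $a$ so that $F_G$ has maximum degree less than $2k$ for all $G\in\mathcal S_2$.

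**Step 3: a witness set.** Let $\mathcal S_3$ consist of the members of $\mathcal S_2$ that maximize $|F_G|$. While the remaining members disagree on some pair of nodes, record that pair and keep the smaller side. After at most $\Lambda$ rounds, pick a remaining graph $G$. Every member of $\mathcal S_3$ that agrees with $G$ on the recorded pairs has the same edges as $G$.

Mark the at most $2D^3$ nodes that lie in more than $D$ recorded pairs. Let $E$ be the graph of recorded pairs with no marked end. It has maximum degree at most $D$.

**Step 4: the coloring.** Give each node the weight $w(x)=1+\deg_E(x)$. The total weight is at most $3D^4$. Group the nodes by $a(x)$ and by $j=\lfloor\log_2w(x)\rfloor$. Cut each group into parts of $\lceil D^3/2^j\rceil$ nodes and at most one smaller part. Full parts have weight at least $D^3$, so there are $O(D\log n)$ parts in all. For a node $x$ in a part $X$, both $w(x)|X|$ and the total weight $w(X)$ are $O(D^3)$.

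Draw a uniform $Q$-coloring $b$, and consider two kinds of bad events.

1. Two distinct nodes within distance $2$ in $F_G\cup E$ have the same value of $b$. Such an event has probability $1/Q$, and each node is in $O(D^2)$ of them.
2. Four distinct nodes satisfy $b_x=b_{x'}$ and $b_y=b_{y'}$, where $xy\in E$ and $x'y'\in F_G$, the nodes $x,x'$ share a part, and $y,y'$ share a part. Such an event has probability $1/Q^2$. A node $u$ of a part $X$ plays the role of $x$ in at most $2k\,w(u)|X|$ events, and that of $x'$ in at most $2k\,w(X)$ events. By symmetry, each node is in $O(D^4)$ of them.

Take $Q$ to be a large enough constant times $D^2$. The events at any one node then have total probability at most $1/16$. So each event is mutually independent of all others, except for a set whose total probability, including its own, is at most $1/4$. By the local lemma (Erdős and Lovász, 1975), this condition ensures that some $b$ avoids all bad events.

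Let $c_x$ consist of the part of $x$ and of $b_x$, and then give the marked nodes their private colors. This coloring refines $a$ and uses $O(D^3\log n)=O(n^{3/4}\log^2n)$ colors. It has two properties:

(a) The $F_G$-neighbors of any node have distinct colors.

(b) If $xy\in E$, $x'y'\in F_G$, $c_x=c_{x'}$ and $c_y=c_{y'}$, then $(x',y')=(x,y)$.

For (b), disjoint pairs are excluded by the events of the second kind, and intersecting pairs are handled by those of the first kind.

**Step 5: isolation.** Let $H\in\mathcal S$ match $G$ under $c$. Then $H\in\mathcal S_2$. For a node $x$, subtract the color counts of its neighbors in $G_0$ from those in $G$. By (a), the result is nonzero at the color of each $F_G$-neighbor of $x$. The result for $H$ is the same, so each of these colors also occurs on an $F_H$-neighbor of $x$. Thus $\deg_{F_H}(x)\ge\deg_{F_G}(x)$ for all $x$, and the maximality of $|F_G|$ forces equality. So $H\in\mathcal S_3$, and every node sees the same set of colors in $F_G$ and in $F_H$.

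Let $xy\in E$. If $xy\in F_H$, then $x$ has an $F_G$-neighbor of color $c_y$, and this neighbor is $y$ by (b). If $xy\in F_G$, then $x$ has an $F_H$-neighbor $y'$ of color $c_y$. In turn, $y'$ has an $F_G$-neighbor $x'$ of color $c_x$, and (b) gives $y'=y$.

Hence $G$ and $H$ agree on $E$. They agree on the other recorded pairs because of the marks, so they have the same edges. Matching graphs have the same attributes, and therefore $H=G$. ∎

## E Proofs of the universality theorems

Theorem 3(i) and Theorem 4 follow from Theorem 1 and Propositions 2 and 3. Corollary 1 follows from Theorems 2 and 3, together with Theorem 1 and the fact that $n$ distinct colors isolate any graph at depth $1$.

*Proof of Theorem 3(ii).* The representations $\max_cS(G,c)$ are continuous and stable by concatenation, so it suffices to show that they separate points. Let $G\not\cong H$. By Lemma 1(i), we only need a function $f$ of views for which
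$$M(G)=\max_c\sum_xf(\kappa_{2T+1}(x))$$
differs from $M(H)$. The quantity $M$ is additive over connected components. After canceling common components, we may assume that no component of $G$ is isomorphic to a component of $H$.

Let $k$ be the largest size of a remaining component. Form the family of all relabelings of the components of size $k$, each with every choice of one *root* node, flagged by an extra binary attribute. Proposition 2 isolates a rooted graph $G^*$, which we may assume comes from $G$. Move the root flag from the attribute into the color, and add one *blank* color. This multiplies the palette by at most three.

Define $f$ to be $1$ on the view of the root of the colored graph $G^*$. Let it be $0$ on the other views of $G^*$ and on views that contain only the blank color, and $-n$ on all remaining views. The blank coloring shows that $M\ge0$ on every component, and $M(G^*)\ge1$. Hence $M(G)\ge1$.

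Suppose that some component $H^*$ of $H$ has a coloring with positive score. This coloring produces the root view and no view of value $-n$. A blank node is thus never adjacent to a non-blank node. Since $H^*$ is connected, all its views are views of $G^*$.

Let $n_X$ and $n'_X$ count the nodes with $\kappa_{2T}=X$ in $G^*$ and in $H^*$. By the last statement of Proposition 2, $\kappa_{2T}$ determines $\kappa_{2T+1}$ in $G^*$, and hence in $H^*$. So a node with view $X$ has the same number $d_{XY}$ of neighbors with view $Y$ in both graphs. Counting edges gives
$$n_Xd_{XY}=n_Yd_{YX},\qquad n'_Xd_{XY}=n'_Yd_{YX}.$$
Since $G^*$ is connected, the ratio $n'_X/n_X$ is constant. At the root $n_X=1$, so this ratio is a positive integer. It equals $1$ because $H^*$ has at most $k$ nodes.

Therefore $H^*$ has $k$ nodes and exactly one flagged node. Rooted there and suitably relabeled, it belongs to the family and matches $G^*$ at depth $T$. Isolation gives $H^*\cong G^*$, a contradiction. So $M(H)=0<M(G)$. ∎
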